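\documentclass[10pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title{Optimality conditions for higher-order variational problems\\
with shifts on arbitrary time scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize, on arbitrary time scales, the stationary points of functionals depending on compositions of at most $r$ delta derivatives and forward shifts, the shifted terms being rd-continuous. An Euler-Lagrange equation holds outside an explicit closed set, and matching conditions hold on that set. For the shifted problem of Ferreira and Torres with $r\ge2$, on a time scale unbounded in both directions, the equation holds globally for all Lagrangians (piecewise rd-continuous in time) if and only if the forward jump operator extends to a $C^{r-1}$ function on $\R$.
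\end{abstract}

\section{Introduction}

For first-order problems of the calculus of variations, the Euler-Lagrange equation is known on every time scale \cite{Bohner,HZ04}. At higher order two functionals have been studied. The \emph{unshifted} one has Lagrangian $L(t,y,y^\Delta,\ldots,y^{\Delta^r})$. Ferreira, Malinowska and Torres \cite{FMT} derived its Euler-Lagrange equation on any time scale from the weak maximum principle of \cite{HZ09}. A Pontryagin maximum principle was later proved in \cite{BT}, and Bourdin \cite{Bourdin} found, for $r=1$, the sharp condition under which the equation of \cite{FMT} can be nabla differentiated. The \emph{shifted} functional has Lagrangian $L(t,y^{\sigma^r},y^{\sigma^{r-1}\Delta},\ldots,y^{\Delta^r})$. To our knowledge, it has been treated for general $r$ only when the jump operator is affine \cite{FT,MT09,MT12}. The case of an arbitrary time scale is called ``a deep and difficult open question'' in \cite{FT}. It is not settled by \cite{FMT}, because $\sigma$ and $\Delta$ do not commute, and differentiability of $y^\sigma$ imposes hidden constraints on $y$.

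In this note we extend the theorem of \cite{FMT} to Lagrangians containing compositions of at most $r$ shifts and delta derivatives, in any order, with the shifted terms required to be rd-continuous. The time scale is arbitrary, and the conditions obtained are equivalent to stationarity (Theorem~\ref{thm:EL}). They consist of an Euler-Lagrange system and of matching conditions at and next to the points where $\sigma$ is not smooth. We then find the exact smoothness of $\sigma$ under which the equation holds globally (Theorem~\ref{thm:sharp}): for the shifted problem, ``affine'' is to be replaced by ``restriction of a $C^{r-1}$ function''. In general the matching conditions are expressed through the admissible variations. For the shifted problem with $r=2$ we make them explicit on every time scale (Corollary~\ref{cor:two}).

\section{Preliminaries}

We use the calculus of \cite{BP}, with forward jump $\sigma$, graininess $\mu(t)=\sigma(t)-t$, and $f^\sigma=f\circ\sigma$. So that delta derivatives are defined at all points, we adopt the convention that the time scale $\T$ has no isolated maximum; such a maximum $M$ is removed by adjoining $M+1,M+2,\ldots$ Intervals and neighborhoods are taken in $\T$. Each point is isolated, or right-dense ($\sigma(t)=t$), or both left-dense and right-scattered. The points of the last kind are exactly the discontinuities of $\sigma$.

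Near a point $\tau$, the functions $f^\sigma$ and $f^\Delta$ depend only on the values of $f$ near $\tau$ and near $\sigma(\tau)$. We call this property \emph{locality}. Besides $f^\sigma=f+\mu f^\Delta$ and the product rule, we need the formula
\begin{equation}\label{eq:chain}
f^{\sigma\Delta}=\sigma^\Delta f^{\Delta\sigma}
\end{equation}
for delta differentiable $f$ (cf.\ \cite[Lemma~3]{FT}). At right-scattered points it is an identity, if $f^{\sigma\Delta}$ and $\sigma^\Delta$ are read as difference quotients. At right-dense points where $\sigma^\Delta$ exists it is the usual chain rule.

The class $C^k_{rd}$ consists of the functions whose delta derivatives of orders $0,\ldots,k$ are rd-continuous. If $t_0$ is right-dense and this holds near $t_0$, we write $f\in C^k(t_0)$. A function is in $C_{prd}$ if it has finite one-sided limits and is continuous at all right-dense points except finitely many in each bounded interval. At these exceptional points we take the right limit as its value. We write $f\in C^k_{prd}$ if $f,\ldots,f^{\Delta^{k-1}}$ are continuous and $f^{\Delta^{k-1}}$ is an indefinite integral of a function $f^{\Delta^k}\in C_{prd}$. Dynamic equations are understood to hold outside finitely many right-dense points.

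Given $t_0\in\T$, let $h_0=1$ and $h_{k+1}(t)=\int_{t_0}^th_k(\tau)\Delta\tau$. On $[t_0,\infty)$ these functions are nonnegative and nondecreasing, and $h_k(t)>0$ once $[t_0,t)$ has at least $k$ points. In particular,
\begin{equation}\label{eq:h}
h_{k+1}(t)\le h_{k+1}(\sigma(t))\le(\sigma(t)-t_0)h_k(t),\qquad t\ge t_0 .
\end{equation}
If $f\in C^n_{prd}$ and $f^{\Delta^i}(t_0)=0$ for $i<n$, then $n$ integrations give $|f|\le Ch_n$ on bounded parts of $[t_0,\infty)$.

Two classical theorems will be used.

\emph{Whitney's theorem} \cite{Whitney}. Let $E\subset\R$ be compact, $f:E\to\R$, and $k\ge1$. Suppose that the divided difference $f[\tau_0,\ldots,\tau_k]$ has a finite limit whenever distinct points $\tau_i\in E$ tend to an accumulation point of $E$. Then $f$ extends to a function in $C^k(\R)$.

\emph{Dini's theorem} \cite[Chapter~VI]{Saks}. Let $\Phi$ be continuous on $[a,b]$, with $\Phi^\sigma=\Phi$ on $[a,b)$. Suppose that for all but countably many right-dense $t<b$ there are $t_n\downarrow t$ with $(\Phi(t_n)-\Phi(t))/(t_n-t)\to0$. Then $\Phi$ is constant. (Apply the real-variable theorem after extending $\Phi$ by constants over the gaps of $\T$.)

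\section{Main results}

Fix $r\ge1$. A \emph{word} $w$ is a finite string of the letters $\sigma$ and $\Delta$. Its length is $|w|$, its number of letters $\Delta$ is $\delta(w)$, and $y^w$ is obtained by applying its letters to $y$ from left to right. Let $W$ be a nonempty set of words of length at most $r$ which contains all initial segments of its members, and which contains $w\Delta$ whenever $w\in W$ and $|w|<r$. Any family of words of length at most $r$ generates such a set. Put
\[
\A=\bigl\{y\in C^r_{prd}:\ y^w\in C_{rd}^{r-|w|}\text{ for every }w\in W\text{ containing }\sigma\bigr\},
\qquad x_y=\bigl(y,y^\Delta,\ldots,y^{\Delta^{r-1}}\bigr).
\]
For $a<b$ in $\T$ we study the problem
\begin{equation}\label{eq:P}
\mathcal L(y)=\int_a^bL[y](t)\Delta t\longrightarrow\min,\qquad
y\in\A,\quad x_y(a)=x_a,\quad x_y(b)=x_b,
\end{equation}
where $[y](t)=(t,(y^w(t))_{w\in W})$. Weak local minimizers refer to the seminorm $\sum_w\sup_{[a,b)}|y^w|$. We assume that $L(t,\cdot)$ is $C^1$, that its partial derivatives are bounded on bounded subsets of $[a,b]\times\R^W$, and that $L[y]$ and $g_w=\frac{\partial L}{\partial y^w}[y]$ belong to $C_{prd}$ for every $y$ admissible in \eqref{eq:P}. Set
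\[
\ell(\eta)=\sum_{w\in W}g_w\eta^w .
\]
An admissible $y$ is \emph{stationary} if $\int_a^b\ell(\eta)\Delta t=0$ for all $\eta\in\A$ with $x_\eta(a)=x_\eta(b)=0$. Every weak local minimizer is stationary, since bounded convergence \cite{Guseinov} allows us to differentiate $\mathcal L(y+\varepsilon\eta)$ under the integral sign.

Let $s$ be the least $i$ with $\Delta^i\sigma\in W$, or $s=r-1$ if there is none, and let
\[
m=r-1-s .
\]
The unshifted problem has $W=\{\Delta^i:i\le r\}$ and $m=0$. The shifted problem has $W=\{\sigma^j\Delta^i:i+j\le r\}$, $s=0$ and $m=r-1$. Its class $\A$ consists of those $y\in C^r_{prd}$ for which the shifted arguments of $L$ exist and are rd-continuous.

For $m\ge1$, let $K$ be the closed set of points of $\T$ near which $\sigma$ does not coincide with a function in $C^m(\R)$. For $m=0$, let $K=\emptyset$. Define
\[
S=\bigl\{t\in\T:\ \sigma^j(t)\in K\text{ or }t\in\sigma^j(K)\text{ for some }0\le j\le r\bigr\}.
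\]
The set $S\setminus K$ consists of endpoints of gaps of $\T$, so it is countable. If $t_n\in S$, $t_n\ne t$ and $t_n\to t$, then points of $K$ within $r$ jumps of $t_n$ also tend to $t$, whence $t\in K$. Thus every set between $K$ and $S$ is closed.

\subsection{The admissible functions}

\begin{lem}\label{lem:calc}
Let $t_0$ be right-dense and $k\ge0$.
\begin{itemize}
\item[(a)] If $\sigma,f\in C^k(t_0)$, then $f^\sigma\in C^k(t_0)$.
\item[(b)] Let $f=(f_1,\ldots,f_N)\in C^k(t_0)$, let $F$ be $C^k$ near $f(t_0)$, and let $\sigma\in C^{k-1}(t_0)$ if $k\ge1$. Then $F\circ f\in C^k(t_0)$.
\end{itemize}
\end{lem}

\begin{proof}
Both statements are standard for $k=0$, and we prove them together by induction. We have
\[
(F\circ f)^\Delta=\Gamma(f,f^\sigma)\cdot f^\Delta,\qquad
\Gamma(u,v)=\int_0^1\nabla F(u+\theta(v-u))\,d\theta ,
\]
and $\Gamma$ is $C^{k-1}$. By the induction hypothesis, this expression and the right-hand side of \eqref{eq:chain} belong to $C^{k-1}(t_0)$, under the assumptions of (b) and (a) respectively.
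\end{proof}

\begin{lem}\label{lem:whitney}
Let $t_0$ be right-dense and $k\ge1$. Then $\sigma\in C^k(t_0)$ if and only if $\sigma$ coincides near $t_0$ with a function in $C^k(\R)$.
\end{lem}

\begin{proof}
If $\sigma=F\in C^k(\R)$ near $t_0$, then Lemma~\ref{lem:calc}(b) with $f(t)=t$ gives $\sigma\in C^j(t_0)$ for $j=0,1,\ldots,k$ in turn.

Conversely, let $\sigma\in C^k(t_0)$. For $1\le j\le k$ put
\[
\omega_j=\sum_{i=0}^{j-1}(\sigma^i)^\Delta\ge1,\qquad D_0f=f,\qquad D_jf=(D_{j-1}f)^\Delta/\omega_j .
\]
By Lemma~\ref{lem:calc}, $\omega_j\in C^{k-1}(t_0)$ and $D_j\sigma\in C^{k-j}(t_0)$. As $\sigma$ is continuous near $t_0$, all nearby points are isolated or right-dense. Hence $D_k\sigma$ is continuous on a compact interval $E$ which is a neighborhood of $t_0$. If $E$ is small, every polynomial $P$ satisfies
\begin{equation}\label{eq:dd}
D_jP(t)=P[t,\sigma(t),\ldots,\sigma^j(t)],\qquad t\in E,
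\end{equation}
with repeated nodes allowed. This follows by induction on $j$. At a right-scattered point it is the recursion for divided differences, because $\mu(t)\omega_j(t)=\sigma^j(t)-t$. At a right-dense point it is the chain rule, because differentiating a divided difference with respect to a node repeats that node.

Take $\tau_0<\cdots<\tau_k$ in $E$, and let $P$ of degree at most $k$ interpolate $\sigma$ at these points. By \eqref{eq:dd}, $D_kP=\sigma[\tau_0,\ldots,\tau_k]$. We now use the classical Rolle argument. If $\varphi\in C^1_{rd}$ satisfies $(-1)^i\varphi(\theta_i)\ge0$ at points $\theta_0<\cdots<\theta_n$, then each $[\theta_i,\theta_{i+1})$ contains a point where $(-1)^i\varphi^\Delta\le0$, as one sees by integration. Division by $\omega_j$ preserves signs. Applying this $k$ times, starting from $\sigma-P$ and from $P-\sigma$, we find that $D_k(\sigma-P)$ takes a nonnegative and a nonpositive value in $[\tau_0,\tau_k]$. Therefore
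\[
\min_{[\tau_0,\tau_k]}D_k\sigma\le\sigma[\tau_0,\ldots,\tau_k]\le\max_{[\tau_0,\tau_k]}D_k\sigma ,
\]
and Whitney's theorem applies on $E$.
\end{proof}

For $m\ge1$, the complement of $K$ thus consists of the isolated points and of the right-dense points $t$ with $\sigma\in C^m(t)$. The next lemma exhibits the hidden constraint.

\begin{lem}\label{lem:hidden}
Every $\eta\in\A$ satisfies $\eta^{\Delta^{s+1}}=0$ on $K$. If $K=\emptyset$, then $\A=C^r_{prd}$.
\end{lem}

\begin{proof}
If $m=0$, the only word of $W$ that can contain $\sigma$ is $\Delta^{r-1}\sigma$, and both claims are clear. Let $m\ge1$, $f=\eta^{\Delta^s}$ and $z=f^\Delta$. Then $f^\sigma\in C^m_{rd}$, and $z\in C^{m-1}_{rd}$ is continuous. Suppose that $t_0\in K$ and $z(t_0)\ne0$. Near $t_0$ the function $\mu=(f^\sigma-f)/z$ is continuous, so $t_0$ is right-dense and all nearby points are isolated or right-dense. Moreover, $\sigma^\Delta$ exists near $t_0$ and
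\[
\sigma^\Delta=f^{\sigma\Delta}/z^\sigma .
\]
At isolated points this is \eqref{eq:chain}. At a right-dense point $t$ it follows on dividing $f^\sigma(\tau)-f^\sigma(t)=(z(t)+o(1))(\sigma(\tau)-t)$ by $\tau-t$. By Lemma~\ref{lem:calc}, $\sigma\in C^j(t_0)$ now implies $\sigma\in C^{j+1}(t_0)$ for $j<m$. Hence $\sigma\in C^m(t_0)$, a contradiction.

Let $K=\emptyset$ and $\eta\in C^r_{prd}$, so that $f\in C^m_{rd}$. A word of $W$ containing $\sigma$ has the form $w=\Delta^sv$ with $\delta(v)\le|v|-1$. By Lemma~\ref{lem:calc}(a), $f^v\in C^{m-\delta(v)}(t)$ at every right-dense $t$, and $m-\delta(v)\ge r-|w|$. The other points are isolated, so $\eta\in\A$.
\end{proof}

In spite of these constraints, a function in $\A$ can be cut wherever its first $r$ jet coordinates vanish.

\begin{lem}\label{lem:cut}
Let $\eta\in\A$, $t_0<\sup\T$ and $x_\eta(t_0)=0$. Write $f_+$ for the function equal to $f$ on $[t_0,\infty)$ and to $0$ elsewhere. Then $\eta_+\in\A$ and $(\eta_+)^w=(\eta^w)_+$ for all $w\in W$.
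\end{lem}

\begin{proof}
We claim that $(\eta^w)^{\Delta^i}(t_0)=0$ for $i<r-|w|$, and also for $i=r-|w|$ if $t_0$ is right-dense and $w$ contains $\sigma$. This is true for the empty word and passes from $w$ to $w\Delta$. Assume it for $w$, and let $w\sigma\in W$, $n=r-|w|$, and $F=\eta^{w\sigma}\in C^{n-1}_{rd}$. On bounded parts of $[t_0,\infty)$ we have $|\eta^w|\le Ch_n$, so \eqref{eq:h} gives
\begin{equation}\label{eq:F}
|F(t)|\le C(\sigma(t)-t_0)h_{n-1}(t).
\end{equation}
Suppose that the claim fails for $w\sigma$, and let $k$ be the least index with $\gamma=F^{\Delta^k}(t_0)\ne0$.

If $t_0$ is right-dense, then $k\le n-1$, $h_k>0$ to the right of $t_0$, and $F=(\gamma+o(1))h_k$ as $t\downarrow t_0$. But \eqref{eq:F} and \eqref{eq:h} give $F=o(h_k)$.

If $t_0$ is right-scattered, then $k\le n-2$. Both $F$ and $F-\gamma h_k$ are $O(h_{k+1})$, so $h_k\le C'h_{k+1}$ on bounded parts of $[t_0,\infty)$. This interval has infinitely many points, so $t_*=\inf\{t\ge t_0:h_k(t)>0\}$ is finite. For $t\ge t_*$ we have $h_{k+1}(t)\le(t-t_*)h_k(t)$. Thus $1\le C'(t-t_*)$ whenever $t_0\le t\le t_*+1$ and $h_k(t)>0$, contrary to the definition of $t_*$. The claim is proved.

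In particular, $\eta^w(t_0)=0$ for $|w|<r$, and for all $w\neq\Delta^r$ if $t_0$ is right-dense. For $f=\eta^w$ with $|w|<r$, the function $f_+$ vanishes on $(-\infty,t_0]$, and $t<t_0$ implies $\sigma(t)\le t_0$. Hence $(f_+)^\sigma=(f^\sigma)_+$, and $f_+$ is an indefinite integral of $(f^\Delta)_+$. Induction gives $(\eta_+)^w=(\eta^w)_+$. All these functions are rd-continuous, except that $(\eta^{\Delta^r})_+$ is only in $C_{prd}$.
\end{proof}

\subsection{The higher-order Euler-Lagrange equation}

Outside $S$, the product rule gives $\eta^w=\sum_{k\le|w|}c_{w,k}\eta^{\Delta^k}$ for $\eta\in\A$. Here the empty word has the single nonzero coefficient $1$, at $k=0$, and
\[
c_{w\sigma,k}=c_{w,k}^\sigma+\mu c_{w,k-1}^\sigma,\qquad
c_{w\Delta,k}=c_{w,k}^\Delta+c_{w,k-1}^\sigma,\qquad c_{w,-1}=0 .
\]
These coefficients are well defined. For $m=0$ they equal $0$, $1$ or $\mu$. For $m\ge1$ and $t\notin S$, the recursion involves only neighborhoods of the points $\sigma^j(t)$, $j\le r$, none of which is in $K$. At a right-dense $\tau\notin K$, Lemma~\ref{lem:calc} gives $c_{w,k}\in C^{r-|w|}(\tau)$ inductively, since $r-|w|\le m$ when $w$ contains $\sigma$. Consequently,
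\begin{equation}\label{eq:G}
\ell(\eta)=\sum_{k=0}^rG_k\eta^{\Delta^k}\quad\text{on }[a,b)\setminus S,\qquad G_k=\sum_{w\in W}c_{w,k}\,g_w .
\end{equation}
For $k\le s$ the recursion yields $G_k=\sum_{\delta(w)=k}g_w$, and we use this formula to define $G_0,\ldots,G_s$ on all of $[a,b)$.

\begin{thm}\label{thm:EL}
If $y$ is a weak local minimizer of \eqref{eq:P}, then there is $p=(p_0,\ldots,p_{r-1}):[a,b]\to\R^r$ with the following properties, where $p_{-1}=0$.
\begin{itemize}
\item[(i)] For $k\le s$, $p_k\in C^1_{prd}$ and $p_k^\Delta=G_k-p_{k-1}^\sigma$ on the whole of $[a,b)$.
\item[(ii)] $p$ is continuous at every point of $[a,b]\setminus S$, and on $[a,b)\setminus S$
\begin{equation}\label{eq:sys}
p_k^\Delta=G_k-p_{k-1}^\sigma\quad(0\le k<r),\qquad p_{r-1}^\sigma=G_r .
\end{equation}
\item[(iii)] For each $\eta\in\A$, the function $p\cdot x_\eta$ is continuous at every point of $S\cap[a,b]$, and $(p\cdot x_\eta)^\Delta=\ell(\eta)$ at the right-scattered points of $S\cap[a,b)$.
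\end{itemize}
More precisely, an admissible $y$ is stationary if and only if such a $p$ exists. In particular, if $[t_1,t_2]\subset[a,b]$ does not meet $S$ and $(If)(t)=\int_{t_1}^{\sigma(t)}f(\tau)\Delta\tau$, then every stationary $y$ satisfies
\begin{equation}\label{eq:EL}
\sum_{j=0}^r(-1)^jI^jG_{r-j}=\sum_{j=0}^{r-1}\gamma_jI^j1\quad\text{on }[t_1,t_2)
\end{equation}
for some constants $\gamma_0,\ldots,\gamma_{r-1}$.
\end{thm}

\begin{proof}
Let $y$ be stationary. To construct $p$, we use the algebraic fact behind du Bois-Reymond's lemma: a linear functional that vanishes on the kernel of a linear map into $\R^N$ factors through that map. It gives $\alpha,\beta\in\R^r$ such that
\begin{equation}\label{eq:ends}
\int_a^b\ell(\eta)\Delta\tau=\beta\cdot x_\eta(b)-\alpha\cdot x_\eta(a),\qquad\eta\in\A .
\end{equation}
Let $t\in(a,b)$ and $x_\eta(t)=0$. Cut $\eta$ at $t$ by Lemma~\ref{lem:cut} and apply \eqref{eq:ends} to $\eta_+$. This gives $\int_t^b\ell(\eta)\Delta\tau=\beta\cdot x_\eta(b)$, that is, $\alpha\cdot x_\eta(a)+\int_a^t\ell(\eta)\Delta\tau=0$. By the same algebraic fact, there is $p(t)\in\R^r$ with
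\begin{equation}\label{eq:exact}
p(t)\cdot x_\eta(t)=\alpha\cdot x_\eta(a)+\int_a^t\ell(\eta)\Delta\tau,\qquad\eta\in\A .
\end{equation}
With $p(a)=\alpha$ and $p(b)=\beta$, this holds on $[a,b]$, and (iii) follows.

Let $H_k$ be the function $h_k$ based at $a$, and put $Q_k=p\cdot x_{H_k}$ for $0\le k\le r$. Then
\begin{equation}\label{eq:tri}
p_k=Q_k-\sum_{i<k}p_iH_{k-i},\qquad k<r .
\end{equation}
For $k\le s$ the function $H_k^{\Delta^s}$ is constant. Hence $H_k\in\A$, and \eqref{eq:exact} shows that $Q_k\in C^1_{prd}$ and
\begin{equation}\label{eq:Q}
Q_k^\Delta=\sum_{i\le k}G_iH_{k-i}
\end{equation}
on $[a,b)$. We show that for $s<k\le r$, too, $Q_k$ is continuous at each $t\in[a,b]\setminus S$ and satisfies \eqref{eq:Q} on $[a,b)\setminus S$. If $m=0$, this follows from $H_k\in\A$.

Let $m\ge1$ and $t\notin S$. The finite set $O=\{\sigma^i(t):i\le r\}$ does not meet the closed set $K^+=\bigcup_{j\le r}\sigma^j(K)$. Indeed, if $\sigma^i(t)=\sigma^j(\tau)$ with $i,j\le r$, the larger of $t,\tau$ is reached from the smaller in at most $r$ jumps. Choose $\chi\in C^\infty(\R)$ equal to $1$ near $O$ and to $0$ near $K^+$, and let $f=\chi H_{k-s}$. By induction on $|v|$, the function $f^v$ exists and is rd-continuous for every word $v$ with $|v|\le m+1$. Near $K$ it vanishes, by locality. At a right-dense $\tau\notin K$ it lies in $C^{m+1-|v|}(\tau)$, by Lemma~\ref{lem:calc}. At isolated points there is nothing to check. Thus the function $\eta$ defined by
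\[
\eta^{\Delta^s}=f,\qquad \eta^{\Delta^i}(t)=H_{k-i}(t)\quad(i<s)
\]
belongs to $\A$. By locality, $\eta$ and $H_k$ have the same derivatives of orders $0,\ldots,r$ near $t$. So $x_\eta=x_{H_k}$ near $t$, and also at $\sigma(t)$, because $x^\sigma=x+\mu x^\Delta$. The assertion now follows from \eqref{eq:exact} and \eqref{eq:G}. Its only exceptional points are those of the $g_w$.

By \eqref{eq:tri}, $p$ has the continuity and differentiability required in (i) and (ii). Where $p$ is differentiable,
\begin{equation}\label{eq:prod}
(p\cdot x_\eta)^\Delta=\sum_{i<r}\bigl(p_i^\Delta+p_{i-1}^\sigma\bigr)\eta^{\Delta^i}+p_{r-1}^\sigma\eta^{\Delta^r};
\end{equation}
for $\eta=H_k$ with $k<r$ this involves only $p_0,\ldots,p_k$. Put $R_i=p_i^\Delta+p_{i-1}^\sigma-G_i$ for $i<r$ and $R_r=p_{r-1}^\sigma-G_r$. Then \eqref{eq:Q} reads $\sum_{i\le k}R_iH_{k-i}=0$. Since $H_0=1$, we get $R_0=0,R_1=0,\ldots$ in turn. This proves (i) and (ii). On $[t_1,t_2)$ the dynamic equations in \eqref{eq:sys} amount to $p_k^\sigma=p_k(t_1)+I(G_k-p_{k-1}^\sigma)$. Successive substitution shows that solvability of \eqref{eq:sys} there is equivalent to \eqref{eq:EL}.

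Conversely, assume (i)--(iii), take $\eta\in\A$, and set
\[
\Phi(t)=p(t)\cdot x_\eta(t)-\int_a^t\ell(\eta)\Delta\tau .
\]
It suffices to prove that $\Phi$ is constant. By (ii), (iii), \eqref{eq:G} and \eqref{eq:prod}, $\Phi$ is continuous, and $\Phi^\Delta=0$ at all right-scattered points and at all but finitely many points outside $S$.

Let $K_c$ be the set of $t\in K$ such that $K\cap(t,t+\varepsilon)$ is uncountable for every $\varepsilon>0$. The set $K\setminus K_c$ is countable. Hence $S\setminus K_c$ is countable, and each point of $K_c$ is a limit from the right of points of $K_c$. Thus $\sigma$ is the identity on $K_c$, and two functions that agree on $K_c$ have the same right derivatives there, when these exist. By induction on $|w|$, $\eta^w=\eta^{\Delta^{\delta(w)}}$ on $K_c$. By Lemma~\ref{lem:hidden} and the same argument, $\eta^{\Delta^k}=0$ on $K_c$ for $s<k\le r$. So on $K_c\cap[a,b)$ we have $\ell(\eta)=\sum_{k\le s}G_k\eta^{\Delta^k}$, and $\Phi$ agrees with
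\[
\Psi(t)=\sum_{k\le s}p_k(t)\eta^{\Delta^k}(t)-\int_a^t\ell(\eta)\Delta\tau .
\]
By (i),
\[
\Psi^\Delta=\sum_{k\le s}G_k\eta^{\Delta^k}+p_s^\sigma\eta^{\Delta^{s+1}}-\ell(\eta)=0
\]
at all but finitely many points of $K_c\cap[a,b)$. At such points the right difference quotients of $\Phi$ tend to $0$ along $K_c$. Dini's theorem completes the proof.
\end{proof}

\begin{rem}
For the unshifted problem, $S=\emptyset$ and $G_k=\frac{\partial L}{\partial y^{\Delta^k}}[y]$. Then \eqref{eq:EL} on $[a,b)$ is the equation of \cite[Theorem~1]{FMT}, whose upper limit of integration $\rho^{r-1}(\max\T)$, with $\rho$ the backward jump, is our $b$.
\end{rem}

We now determine when \eqref{eq:EL} holds on the whole interval. If $L$ depends only on $t$ and $y^{\Delta^r}$, this equation makes sense on any time scale, with $G_r=g_{\Delta^r}$ and $G_k=0$ for $k<r$.

\begin{thm}\label{thm:sharp}
Let $m\ge1$.
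\begin{itemize}
\item[(a)] If $\sigma$ is the restriction of a function in $C^m(\R)$, then $\A=C^r_{prd}$ and every weak local minimizer of \eqref{eq:P} satisfies \eqref{eq:EL} on $[a,b)$.
\item[(b)] Let $t_0\in K$, and let each of $[a,t_0)$ and $[t_0,b)$ have at least $r$ points. Then there is $g\in C_{prd}$ such that, for $L=\frac12(y^{\Delta^r})^2+g(t)y^{\Delta^r}$ and $x_a=x_b=0$, the function $y=0$ is a global minimizer of \eqref{eq:P} that does not satisfy \eqref{eq:EL} on $[a,b)$.
\end{itemize}
Hence, if $\T$ is unbounded above and below, the weak local minimizers of all problems \eqref{eq:P} with the given $W$ satisfy \eqref{eq:EL} on $[a,b)$ if and only if $\sigma$ is the restriction of a function in $C^m(\R)$.
\end{thm}

\begin{proof}
By a partition of unity, $\sigma$ has a $C^m(\R)$ extension exactly when $K=\emptyset$. So (a) follows from Lemma~\ref{lem:hidden} and Theorem~\ref{thm:EL}, and the last assertion follows from (a) and (b).

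To prove (b), consider the homogeneous system
\begin{equation}\label{eq:hom}
q_k^\Delta=-q_{k-1}^\sigma\quad(0\le k<r),\qquad q_{-1}=0 .
\end{equation}
By successive integration, it has a unique solution with a given value at a given point. We claim that a solution on $[t_1,t_2]$ with $q_{r-1}^\sigma=0$ on $[t_1,t_2)$ is zero, provided $[t_1,t_2)$ has at least $r$ points. The argument is the one used in \cite{FMT} to prove normality. By continuity, $q_{r-1}=0$ on $[\sigma(t_1),t_2]$, so $q_{r-2}^\sigma=0$ on $[\sigma(t_1),t_2)$. As $\sigma^{r-1}(t_1)<t_2$, repetition gives $q_{r-j}=0$ on $[\sigma^j(t_1),t_2]$ for $j=1,\ldots,r$. Thus $q(t_2)=0$ and $q=0$.

Now let $q$ solve \eqref{eq:hom} with $q_{s+1}(t_0)=1$ and $q_k(t_0)=0$ for $k\ne s+1$. Put $g=q_{r-1}^\sigma$ on $[a,t_0)$ and $g=0$ on $[t_0,b]$. For every admissible $y$, \eqref{eq:prod} and Lemma~\ref{lem:hidden} give
\[
\int_a^bg\,y^{\Delta^r}\Delta t=q(t_0)\cdot x_y(t_0)=y^{\Delta^{s+1}}(t_0)=0 .
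\]
Hence $\mathcal L(y)\ge0=\mathcal L(0)$. If $y=0$ satisfied \eqref{eq:EL} on $[a,b)$, some solution $p$ of \eqref{eq:hom} would have $p_{r-1}^\sigma=g$ there. By the claim, $p=0$ on $[t_0,b]$ and $p=q$ on $[a,t_0]$. This contradicts $q(t_0)\ne0$.
\end{proof}

\subsection{Corollaries}

For the shifted problem we write $g_i$ for $g_w$ with $w=\sigma^{r-i}\Delta^i$. When $r=2$, stationarity has an explicit description on every time scale.

\begin{cor}\label{cor:two}
Consider the shifted problem with $L=L(t,y^{\sigma\sigma},y^{\sigma\Delta},y^{\Delta\Delta})$, so that $m=1$. An admissible $y$ is stationary if and only if $g_2$ is continuous at every point of $[a,b)\setminus K$ and there is a single constant $c$ such that
\begin{equation}\label{eq:two}
g_2^\Delta(t)=\sigma^\Delta(t)\Bigl(g_1(t)-\int_a^tg_0(\tau)\Delta\tau-c\Bigr)
\end{equation}
for $t\in[a,b)$ with $\sigma(t)\notin K\cup\{b\}$. At right-scattered points, $g_2^\Delta$ and $\sigma^\Delta$ denote difference quotients.
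\end{cor}

\begin{proof}
Write $z=\eta^\Delta$ and $p_0(t)=c+\int_a^tg_0\Delta\tau$, so that $(p_0\eta^\sigma)^\Delta=g_0\eta^{\sigma\sigma}+p_0\eta^{\sigma\Delta}$. Let $y$ be stationary. By (i), the first component of $p$ has this form. With $\pi=p_1-\mu p_0$ we have $p\cdot x_\eta=p_0\eta^\sigma+\pi z$. By \eqref{eq:exact}, $\pi z\in C^1_{prd}$ and
\begin{equation}\label{eq:pi}
(\pi z)^\Delta=(g_1-p_0)\eta^{\sigma\Delta}+g_2z^\Delta,\qquad\eta\in\A .
\end{equation}
Any $z\in C^\infty(\R)$ vanishing near $K$ may be used, because then $\eta^\sigma=\eta+\mu z\in C^1_{rd}$. Let $t\in[a,b)\setminus K$. Taking $z=1$ near $t$, we see that $\pi$ is continuous at $t$, and differentiable unless $t$ is exceptional. Taking $z^\sigma(t)=0$ and $z^\Delta(t)=1$, and using \eqref{eq:chain}, we get $\pi(t)=g_2(t)$. At exceptional points this equality follows by taking right limits. Since $z=0$ on $K$, we have $\pi z=g_2z$ throughout $[a,b)$. If $\sigma(t)\notin K\cup\{b\}$, we may take $z=1$ near $\sigma(t)$, and \eqref{eq:pi} becomes \eqref{eq:two}.

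Conversely, let $\eta\in\A$ with $x_\eta(a)=x_\eta(b)=0$. As $g_2$ is bounded and $z=0$ on $K\cup\{b\}$, the product $g_2z$ is continuous on $[a,b]$. We check \eqref{eq:pi} with $\pi=g_2$. If $\sigma(t)\notin K\cup\{b\}$, it follows from \eqref{eq:two} and \eqref{eq:chain}. Otherwise $z^\sigma(t)=0$, so $(g_2z)^\Delta(t)=g_2(t)z^\Delta(t)$ at nonexceptional $t$. Also $\eta^{\sigma\Delta}(t)=0$: for right-scattered $t$ this is \eqref{eq:chain}, and for right-dense $t$ it is the claim in the proof of Lemma~\ref{lem:cut}, applied to $\eta-\eta(t)$. Thus $\ell(\eta)=(p_0\eta^\sigma+g_2z)^\Delta$, and its integral over $[a,b)$ is zero.
\end{proof}

For every order, the differential form of the equation survives under the condition of Theorem~\ref{thm:sharp}. Suppose that $\sigma$ extends to a function in $C^{r-1}(\R)$. Repeated use of
\[
(\beta f^{\sigma^j})^\Delta=\beta^\Delta f^{\sigma^{j+1}}+\beta\,(\sigma^j)^\Delta f^{\Delta\sigma^j},
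\]
which is justified by Lemmas~\ref{lem:calc} and~\ref{lem:whitney}, rewrites the first variation of the shifted problem as $\ell(\eta)=\sum_{k=0}^rB_k\eta^{\Delta^k\sigma^{r-k}}$, with $B_r=g_r$.

\begin{cor}[cf.\ \cite{FT,MT09}]
Let $r\ge2$ and let $\sigma$ be the restriction of a function in $C^{r-1}(\R)$. An admissible $y$ is stationary for the shifted problem if and only if there are $\pi_0,\ldots,\pi_{r-1}\in C^1_{prd}$ such that, on $[a,b)$ and with $\pi_{-1}=0$,
\[
\pi_{r-1}=g_r,\qquad \pi_k^\Delta+(\sigma^{r-k})^\Delta\pi_{k-1}=B_k\quad(0\le k<r).
\]
\end{cor}

\begin{proof}
The functions $\xi_k=\eta^{\Delta^k\sigma^{r-1-k}}$, $k<r$, are obtained from $x_\eta$ by a unitriangular matrix depending only on $t$. So the function $p$ in \eqref{eq:exact} satisfies $p\cdot x_\eta=\sum_k\pi_k\xi_k$ with $\pi_k$ independent of $\eta$. For $\eta=H_k$ we have $\xi_k=1$, $\xi_i=0$ for $i>k$, and $\xi_i\in C^1_{rd}$ for $i<k$. Hence $\pi_0,\pi_1,\ldots\in C^1_{prd}$ in turn. The product rule gives
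\[
\Bigl(\sum_k\pi_k\xi_k\Bigr)^\Delta=\sum_{k<r}\bigl(\pi_k^\Delta+(\sigma^{r-k})^\Delta\pi_{k-1}\bigr)\eta^{\Delta^k\sigma^{r-k}}+\pi_{r-1}\eta^{\Delta^r}.
\]
Comparison with $\ell(\eta)$ for $\eta=H_0,\ldots,H_r$ yields the system. The converse follows by integrating the same identity.
\end{proof}

If $\sigma(t)=a_1t+a_0$ with $a_1>0$, then $B_k=a_1^{k(r-k)}g_k$. For sufficiently differentiable $g_k$, elimination of the $\pi_k$ gives $\sum_k(-1)^ka_1^{-k(k-1)/2}g_k^{\Delta^k}=0$, the equation of \cite[Theorem~3]{FT}.

The same kind of condition governs regularity in the unshifted problem of \cite{FMT}.

\begin{cor}[cf.\ \cite{Bourdin}]
Let $t_0\in(a,b)$ be right-dense and $k\ge1$. The following are equivalent:
\begin{itemize}
\item[(a)] $\sigma$ coincides near $t_0$ with a function in $C^k(\R)$;
\item[(b)] for all boundary data and all $L\in C^{k+1}(\R^{r+2})$ with positive second derivative in the last variable, every weak local minimizer of the unshifted problem belongs to $C^{r+k}(t_0)$.
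\end{itemize}
\end{cor}

\begin{proof}
Assume (a) and write $u=y^{\Delta^r}$. Since $L_u$ is strictly increasing in $u$, the equation $p_{r-1}^\sigma=L_u[y]$ and the implicit function theorem give $u=U(t,x_y,p_{r-1}^\sigma)$ near $t_0$, with $U$ of class $C^k$. Hence $u\in C^0(t_0)$. Suppose that $u\in C^j(t_0)$ with $j<k$. Lemmas~\ref{lem:calc} and~\ref{lem:whitney} give $G_i\in C^j(t_0)$. Then \eqref{eq:sys} gives $p_i,p_i^\sigma\in C^{j+1}(t_0)$ for $i=0,\ldots,r-1$ in turn, and so $u\in C^{j+1}(t_0)$. This proves (b).

For the converse we adapt \cite[Example~1]{Bourdin}. Take $L=\frac12u^2+y^{\Delta^{r-1}}$ and any $y$ with $y^{\Delta^r}=\sigma$. The function $p(t)=(0,\ldots,0,t)$ solves \eqref{eq:sys}, so $y$ is stationary. By convexity it is a minimizer for its own boundary data. Thus (b) implies $\sigma\in C^k(t_0)$, and Lemma~\ref{lem:whitney} gives (a).
\end{proof}

\subsection{Examples}

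For $\lambda>0$ let $\T=(-\infty,0]\cup\{n^{-1/\lambda}:n\in\mathbb N\}\cup\mathbb N$. Then $\sigma(t)=t$ for $t\le0$, and
\[
\sigma(t)=t(1-t^\lambda)^{-1/\lambda}=t+t^{1+\lambda}\psi(t^\lambda),\qquad t\in\T,\ 0<t<1,
\]
where $\psi$ is analytic near $0$ and $\psi(0)=1/\lambda$. For $m<1+\lambda$ these formulas define a $C^m$ function near $0$. For $m\ge1+\lambda$ there is no $C^m$ extension, since Taylor's formula would give $\sigma(t)-t=o(t^m)$. By Theorem~\ref{thm:sharp}, the minimizers of all shifted problems of order $r\ge2$ on $\T$ satisfy \eqref{eq:EL} globally exactly when $r<\lambda+2$. Different orders therefore single out different classes of time scales, and none of these examples has an affine jump operator.

Next let $\T=[0,1]\cup[2,3]$, and consider the shifted problem with $r=2$, $L=\frac12(y^{\Delta\Delta})^2$, $x_y(0)=(1,-2)$ and $x_y(3)=(0,0)$. Here $K=\{1\}$. Every admissible $y$ has $y^\Delta(1)=0$, so $\int_0^1y^{\Delta\Delta}\Delta t=2$ and $\mathcal L(y)\ge2$. Equality holds for
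\[
y(t)=(t-1)^2\ \text{ on }[0,1],\qquad y(t)=0\ \text{ on }[2,3].
\]
Along this minimizer, $g_2=2$ on $[0,1)$ and $g_2=0$ on $[1,3)$. Equation \eqref{eq:EL} on $[0,3)$ would require $g_2=\gamma_0+\gamma_1\sigma$, which is false. Equation \eqref{eq:two} holds with $c=0$, and Corollary~\ref{cor:two} permits the jump of $g_2$ at $t=1$.

\end{document}
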